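# The Information in n Uses of a Finite-Dimensional Quantum Channel, to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract—** An unknown memoryless channel, classical or quantum, with finite-dimensional input and output, is used $n$ times in a sequential experiment that may employ feedback, entanglement and error correction. We study the relative entropy between the true final state and its Bayes mixture. For a smooth, nondegenerate and soundly parametrized family of dimension $d$, and a prior with positive continuous density, its supremum over all experiments is $\frac{d+k}{2}\log n+O(1)$. Here $k$ is the rank of an explicit linear map. For an arbitrary prior, the largest Holevo information is the average of $-\log$ of the prior mass of a ball of radius $n^{-1/2}$ in an explicit single-use metric, to within a constant that depends only on the input and output dimensions. One input state attains both values up to bounded terms, for all families and priors and without feedback. It is the purification of the uniform Bayes mixture of product states. We give applications to estimation, description length, hypothesis testing and the removal of feedback. The bounded terms are not identified.

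## I. Introduction

Clarke and Barron [4] showed that, for $n$ independent observations from a smooth $d$-parameter family, the relative entropy from the true law to the Bayes mixture is $(d/2)\log n+c+o(1)$. The prior average of this quantity is the information that the sample carries about the parameter. Their formula thus says how much a passive observer can learn in $n$ trials. We ask the same question for an experimenter who controls the trials, by any sequential method that quantum mechanics allows.

The unknown object is a *channel* $\mathcal E$, a completely positive trace-preserving map from $a\times a$ to $b\times b$ matrices. Classical finite-alphabet channels are a special case, and so are classical and quantum sources, for which $a=1$.

A *protocol* applies $\mathcal E$ at most $n$ times in sequence. Before, between and after these uses it performs arbitrary known operations on the probe and on a memory of any finite size. It is *nonadaptive* if it applies all uses in parallel to one prepared state. Write $\rho_{\mathcal E}$ for the final state. For a prior $w$ on channels, put

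$$M_n=\int\rho_{\mathcal F}\,w(d\mathcal F),\qquad D_n(\mathcal E)=D(\rho_{\mathcal E}\|M_n),$$

where $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ and logarithms are natural. If the protocol outputs only a measurement record, $D_n$ is the classical relative entropy between the law of that record and its Bayes mixture.

Let $D_n^*(\mathcal E)$ be the supremum of $D_n(\mathcal E)$ over all protocols. We compare it with one fixed protocol. Define

$$\zeta_n=\int\sigma^{\otimes n}\,d\sigma, \tag{1.1}$$

where $d\sigma$ is normalized Lebesgue measure on the $a\times a$ density matrices. The *mixture probe* prepares a purification of $\zeta_n$, sends the $n$ systems through the channel, and keeps the outputs and the purifying system. We denote its final state by $\rho^\circ_{\mathcal E,n}$ and its value of $D_n$ by $D_n^\circ$.

Both quantities are governed by a metric on single uses. If $\mathcal E$ and $\mathcal F$ have Kraus operators $K_i$ and $L_j$, let

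$$h(\mathcal E,\mathcal F)^2=\min_{\|Z\|\le1}\Big\|I-\sum_{i,j}Z_{ij}K_i^\dagger L_j\Big\|, \tag{1.2}$$

where $\|\cdot\|$ is the operator norm. For classical sources $h^2=1-\sum_x\sqrt{p(x)q(x)}$, so $h$ is the Hellinger distance. Let $B(\mathcal E,r)$ be the closed ball of radius $r$. If the prior satisfies a doubling condition at $\mathcal E$, we show that both $D_n^*(\mathcal E)$ and $D_n^\circ(\mathcal E)$ equal

$$L_n(\mathcal E)=-\log w\big(B(\mathcal E,n^{-1/2})\big) \tag{1.3}$$

to within a constant. On average over the prior, no condition is needed.

In a smooth family this ball is comparable to a box with $d-k$ sides of length $n^{-1/2}$ and $k$ sides of length $n^{-1}$. Hence

$$D_n^*=\frac{d+k}{2}\log n+O(1). \tag{1.4}$$

The short sides are the directions that admit the so-called Heisenberg rate of estimation.

For classical sources, the minimax form of the expansion is in [5], bounds in terms of Hellinger distance are due to Haussler and Opper [13], and singular analytic models were treated by Watanabe [24]. Paninski [21] studied classical sequential designs. For quantum sources, Krattenthaler and Slater [18] and Hayashi [14] analyzed the family of all density matrices. For unitary channels the doubled coefficient is known for phase estimation [12], and optimal learning and programming are treated in [11], [27].

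For noisy channels, the closest work concerns Fisher information. The gauge optimization of Fujiwara and Imai [9] and the error-correction constructions of [7], [29] led to the criterion of Zhou and Jiang [28]. It says that Fisher information can grow like $n^2$ exactly when the generator lies outside the span of the products $K_i^\dagger K_j$. Górecki *et al.* [10] give a multiparameter criterion for Markovian noise. Our $k$ counts the directions that meet this criterion. For one parameter, adaptive and parallel protocols have asymptotically equal optimal Fisher information [19].

Those results are local, and their codes are designed for a given noise model and parameter value. The present results are global and cover arbitrary priors, and the probe depends only on $a$ and $n$.

Expressions related to (1.2) give lower bounds on the number of uses needed to distinguish channels; see [16] and its references. Our Lemma 4.2 is a bound of that familiar kind. The two main new steps are Propositions 6.1 and 6.2. The first is a matching converse with absolute constants. The second extracts the required probes from (1.1) with constant probability. The state (1.1) was used by Christandl, König and Renner [3], whose postselection theorem extracts symmetric inputs with probability polynomially small in $n$. The passage from tests to estimators follows Le Cam [20] and Birgé [2].

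Section II states the results and Section III applies them. Section IV proves the general bounds, and Section V specializes them to smooth and analytic families. Section VI constructs the estimator on which the lower bounds rest.

## II. Statement of Results

We begin with a measurable family $\{\mathcal E_\theta:\theta\in\Theta\subset\mathbb R^d\}$ and an interior point $\theta_0$.

*Condition 1:* Near $\theta_0$, the channel $\mathcal E_\theta$ has twice continuously differentiable Kraus operators $K_i(\theta)$. The derivative of $\theta\mapsto\mathcal E_\theta$ at $\theta_0$ is injective.

*Condition 2:* The prior has a density that is continuous and positive at $\theta_0$.

*Condition 3:* The parametrization is sound in the sense of [4]: $\mathcal E_\theta\to\mathcal E_{\theta_0}$ implies $\theta\to\theta_0$.

Let $\mathcal S$ be the complex span of the matrices $K_i^\dagger K_j$ at $\theta_0$. For $v\in\mathbb R^d$, let $\pi v$ be the component of $\sum_iK_i^\dagger\,\partial_vK_i$ orthogonal to $\mathcal S$ in the Hilbert–Schmidt inner product. Let $k$ be the rank of the real-linear map $\pi$.

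**Theorem 2.1:** Under Conditions 1–3, both $D_n^*(\mathcal E_{\theta_0})$ and $D_n^\circ(\mathcal E_{\theta_0})$ equal $\frac{d+k}{2}\log n+O(1)$.

For sources, and for classical channels with positive transition probabilities, $k=0$. For unitary channels $k=d$. Intermediate values also occur.

For example, let a qubit be rotated about an unknown axis through an unknown angle, and then dephased about that axis with unknown probability $p\in(0,\frac12)$. Here $d=4$, and $\mathcal S$ is spanned by $I$ and the spin along the axis. The angle and $p$ lie in the kernel of $\pi$. Tilting the axis with a transverse generator $G$ gives $\sum K_i^\dagger\partial K_i=\mathcal E^*(G)-G$, which is transverse and nonzero. So $k=2$ and the coefficient is $3$.

As a second example, take a coordinate chart on the manifold of all channels of Kraus rank $q$, at a point where the $K_i^\dagger K_j$ are linearly independent. Then $d=2abq-a^2-q^2$ and $k=a^2-q^2$, so the coefficient is $q(ab-q)$.

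Theorem 2.1 follows from a bound for finite $n$ that involves no parametrization.

**Theorem 2.2:** Suppose that $w(B(\mathcal E,2r))\le2^\nu w(B(\mathcal E,r))$ for all $r>0$. Then for every $n\ge1$,

$$L_n(\mathcal E)-C(\nu+1)\big(\nu+\log(2ab)\big)\le D_n^\circ(\mathcal E)\le D_n^*(\mathcal E)\le L_n(\mathcal E)+3(\nu+1),$$

where $C$ is an absolute constant.

This covers models that are not identifiable or that change rank. The next statement is the analog of Watanabe's expansion [24].

**Corollary:** Let $\Theta$ be a closed cube, and let $\theta\mapsto\mathcal E_\theta$ be the restriction of a real-analytic map on a neighborhood of $\Theta$. Let the prior density lie between two positive constants. For each $\theta_0\in\Theta$ there are a rational $\lambda\ge0$ and an integer $\mu\ge0$ such that both $D_n^*(\mathcal E_{\theta_0})$ and $D_n^\circ(\mathcal E_{\theta_0})$ equal

$$\lambda\log n-\mu\log\log n+O(1).$$

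We next remove all regularity. The Holevo information of a protocol, and its minimax redundancy over a nonempty compact set $\mathcal C$ of channels, are

$$I_n(w)=\int D_n\,dw,\qquad R_n(\mathcal C)=\min_\sigma\sup_{\mathcal E\in\mathcal C}D(\rho_{\mathcal E}\|\sigma).$$

As before, $*$ denotes the supremum over protocols and $\circ$ the mixture probe. Let $N(\mathcal C,r)$ be the largest number of points of $\mathcal C$ whose pairwise distances exceed $r$.

**Theorem 2.3:** There is a constant $C_{a,b}$, depending only on $a$ and $b$, such that for every $n\ge1$, every prior $w$ and every nonempty compact $\mathcal C$:

1. $I_n^*(w)$ and $I_n^\circ(w)$ are within $C_{a,b}$ of $\int L_n\,dw$;
2. $R_n^*(\mathcal C)$ and $R_n^\circ(\mathcal C)$ are within $C_{a,b}$ of $\log N(\mathcal C,n^{-1/2})$.

The lower bounds come from an estimator that works over all channels.

*Definition:* A protocol with $n$ uses is *$c$-universal* if, for every $\epsilon\in(0,1)$, some measurement of its final state either abstains or returns a channel $\hat{\mathcal E}$, and has the following properties for every true $\mathcal E$. It abstains with probability at most $\epsilon$, and, with $r^2=(2ab/\epsilon)^c/n$,

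$$P\{\hat{\mathcal E}\text{ is returned and }h(\mathcal E,\hat{\mathcal E})>2^lr\}\le\epsilon2^{-l^2},\qquad l=0,1,2,\ldots \tag{2.1}$$

**Theorem 2.4:** For an absolute constant $c$ and all $a,b,n$, the mixture probe is $c$-universal. There is also a nonadaptive protocol whose only output is a classical estimate $\hat{\mathcal E}$, which never abstains and satisfies (2.1) for all $\epsilon$ simultaneously.

The proofs of the lower bounds use only universality. Theorems 2.1–2.3 therefore also hold for the classical law of this estimate in place of the output of the mixture probe.

We do not identify the constant term, which [4] does for classical observations, and we make no claim about computational efficiency.

## III. Applications

Write $\tau(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We use two facts from Section IV. First, every protocol satisfies

$$\tau(\rho_{\mathcal E},\rho_{\mathcal F})\le\sqrt{2n}\,h(\mathcal E,\mathcal F). \tag{3.1}$$

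Second, changing $r$ by a fixed factor changes $\log N(\mathcal C,r)$ by a bounded amount.

### A. Parameter Estimation

**Proposition 3.A:** Let $\Theta$ be bounded. There is an estimator $\hat\theta$, computed from the classical output in Theorem 2.4, such that at every $\theta_0$ satisfying Conditions 1 and 3,

$$\mathbb E|\hat\theta-\theta_0|^2=O(n^{-1}),\qquad \mathbb E\|\pi(\hat\theta-\theta_0)\|^2=O(n^{-2}).$$

*Proof:* Choose $\hat\theta$ to minimize $h(\mathcal E_\theta,\hat{\mathcal E})$ to within $n^{-1/2}$. By (2.1) and the triangle inequality, $\mathbb E\,h(\mathcal E_{\theta_0},\mathcal E_{\hat\theta})^4=O(n^{-2})$. Lemma 5.1, soundness and boundedness give $|v|^2+\|\pi v\|\le Ch(\mathcal E_{\theta_0},\mathcal E_{\theta_0+v})^2$ throughout $\Theta$. □

By (3.1) and Lemma 5.1, no protocol reliably distinguishes $\theta_0$ from $\theta_0+v$ when $|v|^2+\|\pi v\|$ is a small multiple of $1/n$. Thus the Heisenberg rate is attained in every direction that permits it, by an input and a measurement that use no knowledge of the noise or of the family.

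### B. Description Length

A *program of dimension $S$* for $\mathcal C$ assigns to each $\mathcal E\in\mathcal C$ a state on $\mathbb C^S$. One fixed device, loaded with this state, answers $n$ successive queries. Every protocol run against the device must end within trace distance $\frac14$ of its true final state.

Yang, Chiribella and Hayashi [26] bounded the cost of parallel queries from below through estimation rates, and matched the bound for a class of channels with the standard rate. The following applies to every compact family.

**Proposition 3.B:** The least possible $\log S$ is $\log N(\mathcal C,n^{-1/2})+O(1)$, where the bounded term depends only on $a,b$. A classical program attains this.

*Proof:* By (3.1), it suffices to name the nearest point of a net of radius $1/(4\sqrt{2n})$. Conversely, run the mixture probe against the device and apply (2.1) with $\epsilon=\frac18$. This identifies each member of a set with pairwise distances above $2r$ with probability at least $\frac12$. The corresponding effects on $\mathbb C^S$ each have trace at least $\frac12$ and sum to at most $I$. Hence $S\ge N(\mathcal C,2r)/2$. □

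### C. Hypothesis Testing

With $\|\cdot\|_\diamond$ the diamond norm and $i=\sqrt{-1}$, set

$$\eta(\mathcal E,\mathcal F)=\frac{\|\mathcal E+i\mathcal F\|_\diamond}{\sqrt2}-1. \tag{3.2}$$

**Proposition 3.C:**

1. For $\mathcal E\ne\mathcal F$, the least number of uses that distinguishes them with both error probabilities at most $\frac13$ is within absolute constant factors of $h^{-2}$, and also of $\eta^{-1}$. A nonadaptive protocol attains this order.
2. Under the hypothesis of Theorem 2.2, test $\mathcal E$ against alternatives drawn from $w$, at a fixed level $\alpha\in(0,1)$. The least average type-II error over all protocols is within constant factors of $e^{-L_n(\mathcal E)}$. Under Conditions 1–3 it has order $n^{-(d+k)/2}$.

*Proof:* For the first part, (3.1) and Proposition 6.1 give $n\ge1/(18h^2)\ge1/(126\eta)$. A fixed number of repetitions of the test in Proposition 6.1 suffices. Since $\eta\le\sqrt2-1$, each repetition takes $\lceil1/(4\eta)\rceil\le1/\eta\le7/h^2$ uses.

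For the second part, (3.1) shows that every alternative within distance $(1-\alpha)/(2\sqrt{2n})$ of $\mathcal E$ leads to acceptance with probability at least $(1-\alpha)/2$. Doubling then gives the lower bound. The upper bound is (4.4) with $\epsilon=\alpha/2$. □

### D. Removal of Feedback

**Proposition 3.D:** There is an absolute constant $C$ with the following property. For any protocol with $n$ uses and any $\epsilon\in(0,1)$, one operation on the output of the mixture probe with $n'\ge(2ab/\epsilon)^Cn$ uses reproduces the protocol's final state within trace distance $\epsilon$, for every channel.

*Proof:* Apply (2.1) with $\epsilon/3$ in place of $\epsilon$, taking $n'$ large enough that $\sqrt{2n}\,r\le\epsilon/3$. Run the given protocol on $\hat{\mathcal E}$ and use (3.1). □

The cost is linear in $n$. Estimating a general channel to accuracy $1/n$ in diamond norm would take order $n^2$ uses.

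## IV. Proof of the General Bounds

A *dilation* of $\mathcal E$ is an isometry $V:\mathbb C^a\to\mathbb C^b\otimes\mathcal K$ with $\mathcal E(X)=\operatorname{Tr}_{\mathcal K}VXV^\dagger$. Operators on the environment $\mathcal K$ act on the second factor. Two dilations of one channel with the same environment differ by a unitary on it. For this and other standard facts, see [25].

The value of (1.2) does not depend on the Kraus operators, since every Kraus representation is an isometric image of a minimal one. Taking $Z=I$ shows that $h^2\le\|I-V^\dagger W\|$ for any dilations $V,W$ with a common environment.

Conversely, use $ab$ Kraus operators for each channel and an optimal $Z$. Pad the first dilation with zeros, and apply the isometry $x\mapsto(Zx,(I-Z^\dagger Z)^{1/2}x)$ to the environment of the second. This gives equality. Consequently, if $\dim\mathcal K\ge2ab$, then for every dilation $V$ of $\mathcal E$,

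$$h(\mathcal E,\mathcal F)^2=\min_W\|I-V^\dagger W\|, \tag{4.1}$$

where $W$ ranges over dilations of $\mathcal F$. For unit vectors, $|1-V^\dagger W|^{1/2}$ is the nonisotropic metric of the complex sphere [22, Ch. 5].

**Lemma 4.1:** The function $h$ is a metric, is bounded by $1$, and induces the usual topology. Put $\kappa=12a^2b^2$. For $0<r\le R$,

$$N(B(\mathcal E,R),r)\le(3R/r)^\kappa.$$

*Proof:* Taking $Z=0$ gives $h\le1$, and taking adjoints gives symmetry. For isometries,

$$\|V-W\|^2\le2\|I-V^\dagger W\|\le2\|V-W\|. \tag{4.2}$$

Dilations can be chosen continuously, from the square root of the Choi matrix. So (4.2) shows that $h$ separates points and induces the usual topology. The triangle inequality follows from (4.1), (4.2) and the identity

$$I-W^\dagger W'=(I-W^\dagger V)+(I-V^\dagger W')-(W-V)^\dagger(W'-V). \tag{4.3}$$

Now let $\dim\mathcal K=2ab$ and fix a dilation $V$ of $\mathcal E$. To each channel in $B(\mathcal E,R)$ assign an optimal $W$ and the pair

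$$\Big(\frac{I-V^\dagger W}{R^2},\ \frac{W-V}{\sqrt2R}\Big).$$

With the maximum of the two operator norms, this pair lies in the unit ball of a real normed space of dimension at most $6a^2b^2$. Subtracting from (4.3) its special case $W'=W$ gives

$$\|I-W^\dagger W'\|\le\|V^\dagger(W-W')\|+\sqrt2R\,\|W-W'\|.$$

The right side is at most $3R^2$ times the distance between the two pairs. By comparison of volumes, the packing number is at most $(1+6R^2/r^2)^{6a^2b^2}\le(3R/r)^\kappa$. □

A maximal packing is a cover. Hence $N(\mathcal C,r)\le(3R/r)^\kappa N(\mathcal C,R)$.

**Lemma 4.2:** Purify a protocol by replacing its known operations with isometries and retaining all environments. Let $\psi_V$ be its final vector when each use is implemented by $V$. Then

$$\|\psi_V-\psi_W\|^2\le2n\|I-V^\dagger W\|.$$

In particular, (3.1) holds.

*Proof:* The inner product of the two vectors starts at $1$, and the known isometries preserve it. A use of the channel replaces $\langle\psi,\psi'\rangle$ by $\langle\psi,(V^\dagger W\otimes I)\psi'\rangle$, a change of at most $\|I-V^\dagger W\|$. This proves the bound. The trace distance of the reduced states is at most $\|\psi_V-\psi_W\|$. □

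**Lemma 4.3:** For every protocol, prior and channel,

$$D_n(\mathcal E)\le1+\log4-\int_0^1\log w\Big(B\big(\mathcal E,\sqrt{u/(8n)}\big)\Big)\,du.$$

*Proof:* Fix a dilation $V$ of $\mathcal E$ and write $\psi=\psi_V$. By compactness, an optimal $W$ in (4.1) can be chosen measurably in $\mathcal F$. Let $\psi_{\mathcal F}$ be the resulting vector, and put $\tilde M=\int|\psi_{\mathcal F}\rangle\langle\psi_{\mathcal F}|\,w(d\mathcal F)$.

Let $\Pi_t$ be the spectral projection of $\tilde M$ on $[0,t]$. Let $t(u)$ be the least $t$ with $\|\Pi_t\psi\|^2\ge u$. Monotonicity of relative entropy under partial trace gives

$$D_n(\mathcal E)\le-\langle\psi,(\log\tilde M)\psi\rangle=-\int_0^1\log t(u)\,du.$$

Let $x$ be the unit vector along $\Pi_{t(u)}\psi$, so that $\langle x,\psi\rangle\ge\sqrt u$. If $h(\mathcal E,\mathcal F)\le\sqrt{u/(8n)}$, then Lemma 4.2 gives $\|\psi_{\mathcal F}-\psi\|\le\sqrt u/2$, and hence $|\langle x,\psi_{\mathcal F}\rangle|^2\ge u/4$. Therefore

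$$t(u)\ge\langle x,\tilde Mx\rangle\ge\frac u4\,w\Big(B\big(\mathcal E,\sqrt{u/(8n)}\big)\Big).$$

Take logarithms and integrate. □

**Lemma 4.4:** Let the protocol be $c$-universal. Suppose that $\nu\ge0$ and $w(B(\mathcal E,x/\sqrt n))\le\beta x^\nu$ for all $x\ge1$. Then

$$D_n(\mathcal E)\ge-\log\beta-C(\nu+1)\big(\nu+\log(2ab)\big),$$

where $C$ depends only on $c$.

*Proof:* For $\epsilon\in(0,1)$, let $T_\epsilon$ be the test that accepts when an estimate within distance $r$ of $\mathcal E$ is returned, with $r$ as in (2.1). Then $\operatorname{Tr}T_\epsilon\rho_{\mathcal E}\ge1-2\epsilon$.

If $h(\mathcal E,\mathcal F)>2^{l+1}r$, acceptance under $\mathcal F$ requires an error exceeding $2^lr$. Summing over dyadic shells gives

$$\operatorname{Tr}T_\epsilon M_n\le2\sum_{l\ge0}2^{-l^2}w(B(\mathcal E,2^{l+2}r))\le\beta e^{c_1}\epsilon^{-c_2}, \tag{4.4}$$

where $c_2=c\nu/2$ and

$$c_1=c_2\log(2ab)+\log\Big(2\sum_{l\ge0}2^{-l^2+(l+2)\nu}\Big).$$

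The last logarithm is $O((\nu+1)^2)$.

We combine these tests through Frenkel's formula [8], in the form given in [15]. For states $\rho,\sigma$,

$$D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big)d\gamma.$$

In particular, $D_n(\mathcal E)\ge\int_0^\infty\operatorname{Tr}(\rho_{\mathcal E}-e^tM_n)_+\,dt$.

Put $t_0=-\log\beta-c_1$. If $t_0\le0$, the lemma follows from $D_n\ge0$. Otherwise, for $0\le t<t_0$, choose $\epsilon=e^{-(t_0-t)/(c_2+1)}$. By (4.4),

$$\operatorname{Tr}(\rho_{\mathcal E}-e^tM_n)_+\ge\operatorname{Tr}T_\epsilon(\rho_{\mathcal E}-e^tM_n)\ge1-3\epsilon.$$

Integration gives $D_n(\mathcal E)\ge t_0-3(c_2+1)$. □

*Proof of Theorem 2.2:* The hypothesis implies $w(B(\mathcal E,xr))\le(2x)^\nu w(B(\mathcal E,r))$ for $x\ge1$. Lemma 4.3 then gives

$$D_n^*\le L_n+1+\log4+\nu\int_0^1\log\big(2\sqrt{8/u}\big)\,du\le L_n+3(\nu+1).$$

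For the lower bound, use Theorem 2.4 and Lemma 4.4 with $\beta=2^\nu e^{-L_n}$. □

*Proof of Theorem 2.3:* Every prior is doubling on average. For $r\le R$,

$$\int\frac{w(B(\mathcal E,R))}{w(B(\mathcal E,r))}\,w(d\mathcal E)=\int\!\!\int_{B(\mathcal F,R)}\frac{w(d\mathcal E)}{w(B(\mathcal E,r))}\,w(d\mathcal F)\le(6R/r)^\kappa. \tag{4.5}$$

Indeed, $B(\mathcal F,R)$ is covered by at most $(6R/r)^\kappa$ sets of diameter at most $r$, and each contributes at most $1$ to the inner integral.

Put $H_w(r)=-\int\log w(B(\mathcal E,r))\,w(d\mathcal E)$, so that $\int L_n\,dw=H_w(n^{-1/2})$. By Jensen's inequality and (4.5),

$$H_w(r)\le H_w(R)+\kappa\log(6R/r). \tag{4.6}$$

Averaging Lemma 4.3 now gives $I_n^*(w)\le H_w(n^{-1/2})+4\kappa$.

For the lower bound, define

$$\Delta(\mathcal E)=\sum_{j\ge0}2^{-(\kappa+1)j}\,\frac{w(B(\mathcal E,2^jn^{-1/2}))}{w(B(\mathcal E,n^{-1/2}))}.$$

By (4.5), $\int\Delta\,dw\le2\cdot6^\kappa$. Lemma 4.4 applies at almost every $\mathcal E$, with $\nu=\kappa+1$ and $\beta=2^{\kappa+1}\Delta(\mathcal E)e^{-L_n(\mathcal E)}$. Averaging, and applying Jensen's inequality to $\log\Delta$, proves part 1.

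For part 2, each protocol satisfies the minimax identity $R_n(\mathcal C)=\sup_wI_n(w)$, with the supremum over priors on $\mathcal C$ [23]. The uniform prior on a largest packing has $H_w(r)=\log N(\mathcal C,r)$. On the other hand, $\mathcal C$ is covered by $N(\mathcal C,r)$ sets of diameter at most $2r$. By Jensen's inequality, every prior on $\mathcal C$ therefore has $H_w(2r)\le\log N(\mathcal C,r)$. Part 1 and (4.6) finish the proof. □

## V. Smooth and Analytic Families

**Lemma 5.1:** Under Condition 1, for small $v$, the quantity $h(\mathcal E_{\theta_0},\mathcal E_{\theta_0+v})^2$ lies between two positive multiples of $|v|^2+\|\pi v\|$.

*Proof:* Let $V_v$ be the dilation formed from the $K_i(\theta_0+v)$, padded so that $\dim\mathcal K\ge2ab$, and put $V=V_0$. Then

$$V^\dagger V_v=I+Y(v)+O(|v|^2),\qquad Y(v)=\sum_iK_i^\dagger\partial_vK_i,$$

and $Y(v)$ is anti-Hermitian. The space $\mathcal S$ consists of the matrices $V^\dagger GV$ with $G$ acting on $\mathcal K$, and it is closed under adjoints. We may therefore write $Y(v)-\pi v=V^\dagger G(v)V$, with $G(v)$ anti-Hermitian and linear in $v$. The dilation $W=e^{-G(v)}V_v$ satisfies

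$$V^\dagger W=I+\pi v+O(|v|^2).$$

This proves the upper bound.

For the lower bound, write $h$ for the distance in question. Let $UV_v$ be optimal in (4.1), where $U$ is unitary on $\mathcal K$. By (4.2), $\|UV_v-V\|\le\sqrt2h$. The channels thus differ by $O(h)$, and injectivity of the derivative gives $|v|=O(h)$. It follows that

$$\|V^\dagger(U-I)\|=\|(U-I)V\|=O(h).$$

Now

$$V^\dagger UV_v=V^\dagger UV+V^\dagger(V_v-V)+V^\dagger(U-I)(V_v-V).$$

The left side is $I+O(h^2)$. The second term on the right is $Y(v)+O(h^2)$, and the third is $O(h^2)$. Since $I$ and $V^\dagger UV$ belong to $\mathcal S$, we obtain $\|\pi v\|=O(h^2)$. □

*Proof of Theorem 2.1:* By soundness, for small $r$ the parameters of all channels in $B(\mathcal E_{\theta_0},r)$ lie in the neighborhood covered by Lemma 5.1. The prior mass of this ball therefore has order $r^{d-k}(r^2)^k=r^{d+k}$. This implies the doubling condition for all $r>0$, for some $\nu$, and Theorem 2.2 applies. □

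*Proof of the Corollary:* By (1.2) and elimination of quantifiers, $h$ is semialgebraic. The sets $\{\theta\in\Theta:h(\mathcal E_{\theta_0},\mathcal E_\theta)\le r\}$ thus form a globally subanalytic family. By [6], their volume is a polynomial in finitely many globally subanalytic functions of $r$ and their logarithms. The volume is positive by continuity. Puiseux expansion shows that, as $r\to0$, it is asymptotic to a positive multiple of $r^{2\lambda}(\log(1/r))^\mu$, with $\lambda$ and $\mu$ as stated. Apply Theorem 2.2. □

## VI. Tests and the Universal Estimator

Theorem 2.4 rests on three propositions. The first constructs a test for a given pair of channels. The second recovers that test from the mixture probe, so that the pair can be chosen after the channel has been used. The third combines tests over a range of scales.

**Proposition 6.1:** For all channels, $h^2\le7\eta$, with $\eta$ as in (3.2). If $\mathcal E\ne\mathcal F$ and $m\ge1/(4\eta)$, some nonadaptive protocol with $m$ uses has $\tau(\rho_{\mathcal E},\rho_{\mathcal F})\ge\frac1{16}$. The marginal of its initial state on the $m$ inputs is a mixture of product states.

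*Proof:* Write $[S,T]$ for the map $X\mapsto\operatorname{Tr}_{\mathcal K}SXT^\dagger$. We use two standard descriptions of the diamond norm of an arbitrary linear map $\Phi$ [17, Ch. 11], [25, Ch. 3]:

$$\|\Phi\|_\diamond=\inf_{\Phi=[A_1,A_2]}\|A_1\|\,\|A_2\|=\max_{u,v,U}\big|\operatorname{Tr}U(\Phi\otimes\mathrm{id})(|u\rangle\langle v|)\big|. \tag{6.1}$$

Here $u,v$ are unit vectors in $\mathbb C^a\otimes\mathbb C^a$, and $U$ is unitary.

*The inequality.* The map

$$\Phi=\frac{\mathcal E+i\mathcal F}{1+i}=\frac{\mathcal E+\mathcal F}2+i\,\frac{\mathcal F-\mathcal E}2$$

preserves traces and has diamond norm $1+\eta$. In particular $\eta\ge0$. Fix $\delta>\eta$, and write $\Phi=[A_1,A_2]$ with $\|A_j\|^2\le1+\delta$. Trace preservation means that $A_2^\dagger A_1=I$.

Define $P,Q$ by $A_1=P+iQ$ and $A_2=P-iQ$. Then

$$0\le4Q^\dagger Q=A_1^\dagger A_1+A_2^\dagger A_2-2I\le2\delta I.$$

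So $\|Q\|^2\le\delta/2$, and both $A_j^\dagger A_j$ lie between $(1-\delta)I$ and $(1+\delta)I$.

Put $S=P-Q$ and $T=P+Q$. Direct multiplication gives $S^\dagger T=I+\frac i2(A_2^\dagger A_2-A_1^\dagger A_1)$. Hence

$$\|I-S^\dagger T\|\le\delta,\qquad\|T-S\|\le\sqrt{2\delta}. \tag{6.2}$$

We also have $\Phi=[P,P]-[Q,Q]+i([P,Q]+[Q,P])$. The decomposition of a map as $\Phi_1+i\Phi_2$, with both parts preserving Hermitian matrices, is unique. Comparing the two expressions for $\Phi$ gives

$$\mathcal E+2[Q,Q]=[S,S],\qquad\mathcal F+2[Q,Q]=[T,T].$$

A completely positive map dominated by $[S,S]$ has the form $[GS,S]$, with $0\le G\le I$ acting on $\mathcal K$. This is the fact, applied to Choi matrices, that $0\le J\le XX^\dagger$ implies $J=XHX^\dagger$ for some $0\le H\le I$. We may thus write $2[Q,Q]=[GS,S]=[G'T,T]$. Taking traces gives

$$S^\dagger GS=T^\dagger G'T=2Q^\dagger Q\le\delta I.$$

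Put $g=I-(I-G)^{1/2}$ and $g'=I-(I-G')^{1/2}$. Then $V=(I-g)S$ and $W=(I-g')T$ are dilations of $\mathcal E$ and $\mathcal F$. Since $g^2\le g\le G$, we have $\|S^\dagger gS\|\le\delta$ and $\|gS\|\le\sqrt\delta$, and likewise for $g'$ and $T$. By (6.2),

$$\|S^\dagger gT\|\le\|S^\dagger gS\|+\|gS\|\,\|T-S\|\le(1+\sqrt2)\delta.$$

The same bound holds for $S^\dagger g'T$, and $\|S^\dagger gg'T\|\le\delta$. Expanding $V^\dagger W$ gives

$$h^2\le\|I-V^\dagger W\|\le(4+2\sqrt2)\delta\le7\delta.$$

Let $\delta$ decrease to $\eta$.

*The test.* Take $u,v,U$ optimal in (6.1) for $\mathcal E+i\mathcal F$, and put

$$z(\mathcal G)=\operatorname{Tr}U(\mathcal G\otimes\mathrm{id})(|u\rangle\langle v|).$$

Then $|z(\mathcal G)|\le1$ for every channel $\mathcal G$. Multiply $U$ by a phase so that $x=z(\mathcal E)$ lies in $[0,1]$, and write $y=z(\mathcal F)$. Since

$$\sqrt2(1+\eta)=|x+iy|\le\sqrt2x+|y-x|,$$

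we have $|y-x|\ge\eta+(1-x)$.

Set $s=1/(4m|y-x|)\le1$. Add a qubit to the reference system and define

$$u_s=\sqrt{1-s}\,u\otimes|0\rangle+\sqrt s\,u\otimes|1\rangle,\qquad v_s=\sqrt{1-s}\,u\otimes|0\rangle+\sqrt s\,v\otimes|1\rangle,$$

$$U_s=I\otimes|0\rangle\langle0|+U\otimes|1\rangle\langle1|.$$

This triple gives the functional $z_s=1-s+sz$. Its values $x_s,y_s$ at $\mathcal E,\mathcal F$ lie in the closed unit disc, within $1/(2m)$ of $1$, and $|y_s-x_s|=1/(4m)$. On the segment joining them, $|\xi^{m-1}-1|\le\frac12$. Integrating $m\xi^{m-1}$ along the segment gives

$$|y_s^m-x_s^m|\ge\tfrac18.$$

Finally, with one more reference qubit, use the initial state

$$\frac{u_s^{\otimes m}\otimes|0\rangle+v_s^{\otimes m}\otimes|1\rangle}{\sqrt2}.$$

Its input marginal is the average of two product states. The sum of $e^{i\varphi}U_s^{\otimes m}\otimes|1\rangle\langle0|$ and its adjoint is an observable of norm $1$. Under $\mathcal G$ its expectation is $\operatorname{Re}(e^{i\varphi}z_s(\mathcal G)^m)$. For a suitable $\varphi$ the two expectations differ by at least $\frac18$, so the trace distance is at least $\frac1{16}$. □

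**Proposition 6.2:** Let $\Omega$ be a state of $m$ inputs and a reference, whose input marginal is a mixture of product states. For $n>m$, put $p=\exp(-a^2m/(n-m))$. There is a completely positive trace-nonincreasing map that takes $\rho^\circ_{\mathcal E,n}$ to $p\,(\mathcal E^{\otimes m}\otimes\mathrm{id})(\Omega)$ for every $\mathcal E$.

*Proof:* Let $\operatorname{Sym}$ denote averaging over permutations of the inputs. Fix a density matrix $\omega$. If $\sigma$ is uniform on the density matrices, then $(1-s)\sigma+s\omega$ is uniform on a subset of relative volume $(1-s)^{a^2-1}$. Hence

$$\int\big((1-s)\sigma+s\omega\big)^{\otimes n}d\sigma\le(1-s)^{1-a^2}\zeta_n,\qquad0\le s<1.$$

Equality holds at $s=0$. Comparing right derivatives there gives

$$\operatorname{Sym}(\omega\otimes\zeta_{n-1})\le\Big(1+\frac{a^2-1}{n}\Big)\zeta_n.$$

By induction, for any density matrices $\omega_1,\ldots,\omega_m$,

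$$\operatorname{Sym}(\omega_1\otimes\cdots\otimes\omega_m\otimes\zeta_{n-m})\le\prod_{j=n-m+1}^n\Big(1+\frac{a^2-1}j\Big)\zeta_n\le\frac{\zeta_n}{p}. \tag{6.3}$$

Form a state $\Omega'$ by permuting the inputs of $\Omega\otimes\zeta_{n-m}$ uniformly at random and recording the permutation in the reference. By (6.3), its input marginal $\omega'$ satisfies $p\omega'\le\zeta_n$. Add to $p\Omega'$ the operator $\zeta_n-p\omega'$, tensored with an orthogonal failure flag in the reference. The sum is an extension of $\zeta_n$, so it can be obtained from the purification of $\zeta_n$ by a channel on the purifying system alone.

That channel commutes with $\mathcal E^{\otimes n}$, so we may apply it afterward. Project away the failure flag, undo the recorded permutation on the outputs, and discard the last $n-m$ outputs and the record. □

Take $m=2\cdot4^j$ and $m_j=(a^2+1)m$. If $h(\mathcal E,\mathcal F)\ge2^{-j}$, then $m\ge1/(4\eta)$. The two propositions and contraction of the trace norm give

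$$h(\mathcal E,\mathcal F)\ge2^{-j}\quad\Longrightarrow\quad\tau(\rho^\circ_{\mathcal E,m_j},\rho^\circ_{\mathcal F,m_j})\ge\frac1{16e}>\frac1{44}. \tag{6.4}$$

We also use the hypothesis selection theorem of Bădescu and O'Donnell [1], in the following weakened form. Given states $\sigma_1,\ldots,\sigma_K$ and $\gamma\in(0,\frac12)$, there is a measurement on at most $C(\log(2K/\gamma))^C$ copies of an unknown state $\rho$ that, with probability at least $1-\gamma$, returns an index $i$ satisfying

$$\tau(\rho,\sigma_i)\le4\min_l\tau(\rho,\sigma_l)+\tfrac1{100}. \tag{6.5}$$

The constant $C$ is absolute. This theorem is needed only to control the dependence on $a$ and $b$. Estimating the probabilities of all pairwise optimal tests separately gives (6.5) with $O(K^2\log(2K/\gamma))$ copies.

**Proposition 6.3:** There is an absolute constant $C_1$ such that, for every integer $J\ge0$ and every $\epsilon\in(0,1)$, a tensor product of mixture probes with at most $(2ab/\epsilon)^{C_1}4^J$ uses in total yields an estimate satisfying

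$$P\{h(\mathcal E,\hat{\mathcal E})>3\cdot2^{l-J}\}\le\epsilon2^{-l^2}$$

for every $\mathcal E$ and every integer $l\ge0$.

*Proof:* Put $r_j=2^{-j}$, $K=(12000a)^\kappa$ and $\gamma_j=\epsilon2^{-(J-j)^2-1}$. For $j=1,\ldots,J$, prepare as many copies of $\rho^\circ_{\mathcal E,m_j}$ as (6.5) requires for $K$ and $\gamma_j$. The total number of uses is at most

$$2C(a^2+1)4^J\sum_{j=1}^J4^{j-J}\big(\log(2K/\gamma_j)\big)^C\le(2ab/\epsilon)^{C_1}4^J.$$

No further use of the channel is made.

Let $\hat{\mathcal E}_0$ be any channel, so that $h(\mathcal E,\hat{\mathcal E}_0)\le r_0$. At stage $j$, take a maximal packing of $B(\hat{\mathcal E}_{j-1},2r_j)$ at separation $r_j/(2000a)$. By Lemma 4.1 it has at most $K$ points. Apply (6.5) to the corresponding states $\rho^\circ_{\mathcal F,m_j}$, and call the selected channel $\hat{\mathcal E}_j$.

Suppose that $h(\mathcal E,\hat{\mathcal E}_{j-1})\le r_{j-1}$. By (3.1), some candidate state is within trace distance

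$$\sqrt{2m_j}\,\frac{r_j}{2000a}<\frac1{700}$$

of the true one. With probability at least $1-\gamma_j$, the selected state is then within $\frac4{700}+\frac1{100}<\frac1{44}$. By (6.4), this forces $h(\mathcal E,\hat{\mathcal E}_j)<r_j$.

Return $\hat{\mathcal E}=\hat{\mathcal E}_J$. If the first $j$ stages succeed, then whatever happens later,

$$h(\mathcal E,\hat{\mathcal E})\le r_j+\sum_{i>j}2r_i\le3r_j.$$

For $l\le J$, the probability in the statement is therefore at most $\sum_{j\le J-l}\gamma_j\le\epsilon2^{-l^2}$. For $l>J$ it is zero, because $h\le1$. □

*Proof of Theorem 2.4:* Put $\Gamma=(1+a^2/\epsilon)(2ab/\epsilon)^{C_1}$. Choose an absolute constant $c'$ such that $36\Gamma\le(2ab/\epsilon)^{c'}$. If $n<\Gamma$, any fixed estimate satisfies (2.1) with exponent $c'$, since $h\le1$.

Otherwise let $J$ be the largest integer with $\Gamma4^J\le n$. The probe in Proposition 6.3 has $m\le n/(1+a^2/\epsilon)$ inputs, and its input marginal is a mixture of product states. By Proposition 6.2, its output can be extracted from $\rho^\circ_{\mathcal E,n}$ with probability at least $e^{-\epsilon}\ge1-\epsilon$. We abstain if the extraction fails. Since $3\cdot2^{-J}\le6\sqrt{\Gamma/n}$, Proposition 6.3 gives (2.1) with exponent $c'$.

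For the protocol with classical output, use the probe of Proposition 6.3 directly, with the same choices at $\epsilon=\frac12$. Its estimate never abstains and satisfies

$$P\big\{h(\mathcal E,\hat{\mathcal E})>2^l\sqrt{(4ab)^{c'}/n}\big\}\le2^{-l^2}.$$

Given any $\epsilon\in(0,1)$, replace $l$ by $l+j$, where $j=\lceil\log_2(1/\epsilon)\rceil$. Since $2^{-(l+j)^2}\le\epsilon2^{-l^2}$ and $2^j\le2/\epsilon$, the same estimate satisfies (2.1) with $c=2c'+2$. This value of $c$ serves for both protocols. □

## References

[1] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," in *Proc. 53rd ACM Symp. Theory of Computing*, 2021.

[2] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. verw. Gebiete*, vol. 65, pp. 181–237, 1983.

[3] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, vol. 102, 020504, 2009.

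[4] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inform. Theory*, vol. 36, pp. 453–471, 1990.

[5] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, 1994.

[6] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, pp. 884–888, 2000.

[7] R. Demkowicz-Dobrzański, J. Czajkowski, and P. Sekatski, "Adaptive quantum metrology under general Markovian noise," *Phys. Rev. X*, vol. 7, 041009, 2017.

[8] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 1102, 2023.

[9] A. Fujiwara and H. Imai, "A fibre bundle over manifolds of quantum channels and its application to quantum statistics," *J. Phys. A*, vol. 41, 255304, 2008.

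[10] W. Górecki, S. Zhou, L. Jiang, and R. Demkowicz-Dobrzański, "Optimal probes and error-correction schemes in multi-parameter quantum metrology," *Quantum*, vol. 4, 288, 2020.

[11] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, "Query-optimal estimation of unitary channels in diamond distance," in *Proc. 64th IEEE Symp. Foundations of Computer Science*, 2023.

[12] M. Hassani, C. Macchiavello, and L. Maccone, "Digital quantum estimation," *Phys. Rev. Lett.*, vol. 119, 200502, 2017.

[13] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

[14] M. Hayashi, "Universal approximation of multi-copy states and universal quantum lossless data compression," *Commun. Math. Phys.*, vol. 293, pp. 171–183, 2010.

[15] C. Hirche and M. Tomamichel, "Quantum Rényi and f-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 208, 2024.

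[16] Z. Huang, J. J. Meyer, T. Nuradha, and M. M. Wilde, "Query complexities of quantum channel discrimination and estimation: A unified approach," preprint, 2025.

[17] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation*. Providence, RI: American Mathematical Society, 2002.

[18] C. Krattenthaler and P. B. Slater, "Asymptotic redundancies for universal quantum coding," *IEEE Trans. Inform. Theory*, vol. 46, pp. 801–819, 2000.

[19] S. Kurdziałek, W. Górecki, F. Albarelli, and R. Demkowicz-Dobrzański, "Using adaptiveness and causal superpositions against noise in quantum metrology," *Phys. Rev. Lett.*, vol. 131, 090801, 2023.

[20] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[21] L. Paninski, "Asymptotic theory of information-theoretic experimental design," *Neural Comput.*, vol. 17, pp. 1480–1507, 2005.

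[22] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*. New York: Springer, 1980.

[23] B. Schumacher and M. D. Westmoreland, "Optimal signal ensembles," *Phys. Rev. A*, vol. 63, 022308, 2001.

[24] S. Watanabe, "Algebraic analysis for nonidentifiable learning machines," *Neural Comput.*, vol. 13, pp. 899–933, 2001.

[25] J. Watrous, *The Theory of Quantum Information*. Cambridge: Cambridge University Press, 2018.

[26] Y. Yang, G. Chiribella, and M. Hayashi, "Communication cost of quantum processes," *IEEE J. Sel. Areas Inform. Theory*, vol. 1, pp. 387–400, 2020.

[27] Y. Yang, R. Renner, and G. Chiribella, "Optimal universal programming of unitary gates," *Phys. Rev. Lett.*, vol. 125, 210501, 2020.

[28] S. Zhou and L. Jiang, "Asymptotic theory of quantum channel estimation," *PRX Quantum*, vol. 2, 010343, 2021.

[29] S. Zhou, M. Zhang, J. Preskill, and L. Jiang, "Achieving the Heisenberg limit in quantum metrology using quantum error correction," *Nature Commun.*, vol. 9, 78, 2018.
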